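# Precision Assignments Cause Their Own Overflows

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with a mixed-precision floating-point assignment sometimes diverges after a burst of overflows in a few forward tensors. Lee, Sharma, and Aiken repair this by promoting those tensors to high precision. We ask whether the assignment itself can create the overflows, and we prove that it can, even in a model that already fits its data exactly.

Start stochastic gradient descent at a nondegenerate zero-loss ReLU network of any depth, and demote any nonempty set of its hidden tensors. For every fixed $K\ge2$, once the relative spacing $u$ of the low format and the learning rate $\eta$ are small and the other tensors are accurate enough, some activation is multiplied by $K$ after $\Theta(1/(\eta u^2))$ steps. The proof treats rounding to nearest directly, without a statistical model of rounding errors. It also gives the rate: a quantity conserved by exact gradient flow grows by $4\eta$ times the accumulated loss. For two-layer linear networks we follow the process through saturation, in every finite format, and show that it ends with an error that no number of bits removes. Finally, we show that the weight decay needed to stop the growth is of order $u^2$, and that storing one number per hidden unit stabilizes every assignment.

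## 1 Introduction

A *precision assignment* chooses a low or a high floating-point precision for each tensor in a gradient computation. Lee, Sharma, and Aiken (2023) use such assignments to trade accuracy for memory. They find that aggressive assignments can make training diverge, and that overflows in a few forward tensors come shortly before the divergence. Their remedy, *precision promotion*, moves a tensor to high precision when the fraction of its entries that overflow exceeds a threshold $\Theta$.

Their study does not say where the large values come from. One might expect that the model needs them and that the low format is too narrow to hold them. A format with enough headroom over the values seen in exact training would then be safe. The exponent bits would govern overflow, and the mantissa bits would govern accuracy.

In this paper, we show that this expectation is false. A ReLU network computes the same function if a hidden unit is scaled up and its outgoing weights are scaled down. Exact gradients have no component in this direction, but gradients computed from rounded activations do, and the resulting drift enlarges the activations. In a fixed-point format, enlarging them would reduce the relative rounding error. In a floating-point format it does not, so the drift persists.

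Similar growth has been seen in experiments with other quantizers, and the intuition above is due to Mack et al. (2025) (see §2). The difficulty in proving it is that rounding to nearest is deterministic. Errors in different tensors can be biased, can be correlated, and can partly undo each other, all at the same order as the drift. We overcome this with a potential function whose rate of increase is the training loss itself, however the errors are correlated.

Our contributions are as follows.

- For ReLU networks of any depth, we prove that demotion inflates an activation by any prescribed factor in $\Theta(1/(\eta u^2))$ steps. Under rounding to nearest we obtain the exact leading-order growth law, and we show that the largest inflation occurs in a demoted tensor (§3.3).
- For two-layer linear networks and arbitrary finite saturating formats, we prove that the weights diverge and that promotion is triggered. In the square case, training without promotion ends with an error bounded below independently of the format (§3.4).
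- We prove that a simple anchoring term stabilizes every assignment, and that the critical weight decay is of order $u^2$ (§4).

These results concern training on a continuous data distribution with noise-free labels. They establish a mechanism for overflow, and we do not claim that it accounts for any particular experiment.

We review related work (§2), state the problem and its answer (§3), give two ways to stop the growth (§4), and discuss limitations (§5). Complete proofs are in the appendices.

## 2 Related Work

**Low-precision floating-point training** keeps a master copy of the weights and protects backward tensors by loss scaling (Micikevicius et al., 2018; Sun et al., 2019). Stochastic rounding is often used to remove bias (Gupta et al., 2015). Lee et al. (2023) add precision promotion for forward tensors and evaluate it empirically. We adopt their model of a gradient computation and study why the forward overflows arise. The growth we find occurs even with an exact master copy and unbiased rounding.

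**Growth of quantized activations** motivates the commitment loss of van den Oord et al. (2017). The work closest to ours is that of Mack et al. (2025) on neural codecs. They hypothesize that an encoder grows in a futile attempt to improve its signal-to-noise ratio, support this with experiments, and modify the backward pass accordingly. The TetraBack paper (2027) reports a persistent rise in magnitudes under 4-bit activation quantization, and attributes it to an optimization bias that it then corrects. The observation and the intuition belong to these works. To our knowledge, the proofs for actual floating-point rounding, the growth law, and the time scale are new.

**Straight-through estimators** (Bengio et al., 2013) ignore rounding in the backward pass, as the computation in §3.1 does. Yin et al. (2019) show that the identity estimator need not vanish at local minima of a two-layer network with binary activations. Ichikawa et al. (2025) analyze high-dimensional dynamics with quantized weights and inputs. A recent preprint (arXiv:2612.41547) shows that networks with rounded activations and outputs can be trained to exactly zero loss. In our setting the labels vary continuously, so some loss always remains, and this remainder drives the growth.

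**Conservation laws** of gradient flow in linear and ReLU networks are given by Arora et al. (2018) and Du et al. (2018). Kunin et al. (2021) and Ziyin et al. (2024) study how weight decay, finite steps, and gradient noise change the conserved quantities. Slow motion along a manifold of minimizers is analyzed by Katzenberger (1991) and Li et al. (2022). We use the same viewpoint, but our perturbation is discontinuous and need not have mean zero.

## 3 Problem

We first describe the training procedure (§3.1) and state the problem (§3.2). We then answer it for deep ReLU networks (§3.3) and for saturating formats (§3.4).

### 3.1 Background: Training with a Precision Assignment

We write $|\cdot|$ for the Euclidean or Frobenius norm. A network with $n\ge2$ layers and parameters $\theta=(W_i,b_i)_{i\le n}$ computes
$$h_0=x,\qquad v_i=W_ih_{i-1}+b_i,\qquad h_i=\max(v_i,0),\qquad f_\theta(x)=v_n.$$
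We call $v_1,\dots,v_{n-1}$ the *hidden tensors* and their coordinates the *hidden units*.

**Formats.** For $u$ a negative power of two, let
$$F_u=\{0\}\cup\{\pm2^e(1+ju): e,j\in\mathbb Z,\ 0\le j<1/u\}.$$
The low format is $F_u$ and the high format is $F_{u'}$, with $u'\le u$. Except in §3.4, we leave the exponent unbounded and measure how large the values become. *Stochastic rounding* picks one of the two neighbors of a number without bias, using fresh randomness. Both it and rounding to nearest have relative error at most $u$ in $F_u$.

**Training.** Following Lee et al. (2023), the gradient $g$ on an example $(x,y)$ is computed by
$$
\begin{aligned}
&\hat h_0=\mathrm{rnd}(x),\quad \hat\theta=\mathrm{rnd}(\theta),\quad \hat v_i=\mathrm{rnd}(\hat W_i\hat h_{i-1}+\hat b_i),\quad \hat h_i=\max(\hat v_i,0),\\
&r=\hat v_n-y,\quad \delta_n=\mathrm{rnd}(r),\quad \delta_i=\mathbf 1[\hat v_i>0]\odot\mathrm{rnd}(\hat W_{i+1}^\top\delta_{i+1}),\\
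&g_{W_i}=\mathrm{rnd}(\delta_i\hat h_{i-1}^\top),\quad g_{b_i}=\mathrm{rnd}(\delta_i).
\end{aligned}\tag{1}
$$
A precision assignment $\pi$ selects the format of each rounded tensor. Those in the first line are *forward* tensors, and the others are *backward* tensors. Step $t$ draws a fresh example, incurs the loss $\ell_t=\frac12|r|^2$, and updates an exact master copy:
$$\theta_{t+1}=\theta_t-\eta(g+\omega\theta_t).$$
Here $\omega\ge0$ is the weight decay.

**Rescaling.** Give each hidden unit $\nu$ a factor $\lambda_\nu>0$, and set $\lambda=1$ on input and output units. The parameter $\lambda\cdot\theta$ is obtained by multiplying the weight from $\mu$ to $\nu$ by $\lambda_\nu/\lambda_\mu$, and the bias of $\nu$ by $\lambda_\nu$. This multiplies unit $\nu$ by $\lambda_\nu$ and preserves $f_\theta$.

The *balance* $q_\nu$ of a hidden unit is the sum of squares of its incoming weights and bias, minus the sum of squares of its outgoing weights. Exact gradient flow conserves every $q_\nu$ (Du et al., 2018), and hence conserves
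$$Q=\sum_\nu q_\nu=|W_1|^2+\sum_{i<n}|b_i|^2-|W_n|^2.$$

### 3.2 Self-Induced Overflow Problem

To separate the effect of the assignment from the needs of the model, we start from a model with nothing left to learn. Let $x$ be uniform on a cube $X$, and let $y=f_{\theta^*}(x)$. Exact training without weight decay never moves from $\theta^*$.

**Problem 3.1** (Self-induced overflow). Start training at $\theta^*$ with a precision assignment $\pi$. Do the forward tensors stay near their initial magnitudes? If not, which ones grow, and how fast?

Let $\mathcal O=\{\lambda\cdot\theta^*\}$ be the rescaling orbit. For $\theta$ close to $\mathcal O$, write the nearest point of $\mathcal O$ as $\lambda\cdot\theta^*$, and call $\lambda_\nu$ the *scale* of unit $\nu$. We say that $\theta^*$ is *regular* if:

- **(R1)** No entry of any $W_i^*$ is zero, every hidden unit is nonzero for almost every $x$, and $f_{\theta^*}$ is not constant on $X$.
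- **(R2)** If $\partial_\theta f_{\theta^*}(x)\,\xi=0$ for almost every $x$, then $\xi$ is tangent to $\mathcal O$.

For $n=2$, it suffices that the weights are nonzero and that the hidden units vanish on distinct hyperplanes meeting the interior of $X$. Indeed, comparing the two sides of each hyperplane shows that $\xi$ can only rescale the corresponding unit.

Regular networks exist at every depth. When the input and hidden widths are at least two, Grillo and Montúfar (2026) prove that the maximal rank of the parameter Jacobian over finite input sets equals the number of parameters minus the number of hidden units. This rank persists under small perturbations, so for a large enough cube the regular parameters have positive measure.

We call an assignment *admissible* if at least one hidden tensor is low, the input and $W_n$ are high, high tensors are rounded to nearest, any low backward tensors are rounded stochastically, and one of the following holds.

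- **Type N.** The low forward tensors are all hidden tensors, and they are rounded to nearest.
- **Type S.** The low forward tensors may also include weights, biases, and the output, and they are rounded stochastically.

### 3.3 Demotion Inflates Activations

**Theorem 3.2.** *Let $\theta^*$ be regular. There are $c,C>0$, depending only on $\theta^*$ and $X$, such that for all $K\ge2$ and $\zeta>0$ the following holds for some $\varepsilon>0$. Suppose that $\pi$ is admissible, that $|\theta_0-\theta^*|\le\sqrt u$, and that*
$$\max(u,\ u'/u,\ \eta,\ \omega/u^2)\le\varepsilon.$$
*Then, with probability at least $1-\zeta$, there is a first step $t$ at which some hidden unit has scale at least $K$, and:*

*(a) Up to step $t$, the iterates stay within $u^{1/4}$ of $\mathcal O$ and the average loss is at most $Cu^2$. Moreover,*
$$\frac{cK^{2/(n-1)}}{\eta u^2}\le t\le\frac{CK^2}{\eta u^2}.$$

*(b) If $\pi$ has type N, then a unit of a low-precision tensor has scale at least $K-\zeta$ at step $t$, and for all $t'\le t$,*
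$$\Big|Q(\theta_{t'})-Q(\theta_0)-4\eta\sum_{i<t'}\ell_i\Big|\le\zeta.\tag{2}$$

*Proof sketch.* Consider type N. To first order the residual is $r=p+a$, where $p$ comes from the distance $\rho$ between $\theta$ and $\mathcal O$, and $a$ comes from rounding. In expectation, one step changes $Q$ by $2\eta\langle r,a\rangle$ and changes $\rho^2$ by $-2\eta\langle r,p\rangle$. Neither expression has a definite sign, but their difference is $2\eta|r|^2$.

Along a line segment of inputs, a low tensor takes only $O(1/u)$ values, whatever its scale. This forces $\mathbb E|r|^2\ge cu^2$, so $Q$ grows steadily. The main constants are invariant under rescaling, which lets us follow the iterates until the scale $K$ is reached. A maximum principle then places the largest scale in a low tensor. The full proof is in Appendix A.1. ∎

Since $K$ is arbitrary, no fixed headroom is safe. The loss also gives no warning, because it stays of order $u^2$ while the activations grow. Equation (2) links range to the memory-accuracy tradeoff: the accuracy given up at each step accumulates in $Q$, with a coefficient independent of the network and of the assignment.

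### 3.4 Saturation Leads to Divergence

We next follow the process past the first overflow, at a fixed precision. Let $F$ be any finite symmetric set containing $0$, with largest element $M>0$, and let $\mathrm{rnd}$ round to the nearest point of $F$. This covers saturating formats with subnormals, such as those of Lee et al. (2023).

Let $x\sim\mathcal N(0,I_d)$ and $y=\Gamma x$, where $\Gamma$ is injective with least singular value $\sigma$. The model is $\hat f=A\hat h$ with $\hat h=\mathrm{rnd}(Wx)$, where $W$ has rows $w_1,\dots,w_k$. All other tensors are exact. The mean dynamics of (1) for this linear network, in continuous time, are
$$\dot W=-A^\top\mathbb E[rx^\top],\qquad \dot A=-\mathbb E[r\hat h^\top],\qquad r=\hat f-y.\tag{3}$$
The *overflow ratio* is $\frac1k\sum_j\Pr(|w_j\cdot x|>M)$. Define
$$\Psi(W)=\sum_j\mathbb E\int_0^{w_j\cdot x}\mathrm{rnd}(z)\,dz,$$
which would equal $\frac12|W|^2$ without rounding.

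**Theorem 3.3.** *Without rounding, every solution of (3) is bounded. With rounding to any format $F$, the following hold.*

*(a) If $\frac12|A(0)|^2<\Psi(W(0))$, then $|W(t)|\to\infty$, and the lower limit of the overflow ratio is at least $1/k$.*

*(b) If in addition $k=d$, then $\liminf_{t\to\infty}\mathbb E|r|^2\ge\sigma^2/20$.*

*(c) If $\Gamma=I$, $W(0)=w_0U$, and $A(0)=a_0U^\top$, with $U$ orthogonal and $a_0,w_0>0$, then the overflow ratio tends to $1$ and $\mathbb E|r|^2/\mathbb E|y|^2\to1-2/\pi$.*

*Proof sketch.* The derivative of $\Psi(W)-\frac12|A|^2$ is exactly the squared distance from $\hat f$ to the linear functions. A function with boundedly many values is close to linear only if it is close to zero, and the flow cannot stay near the zero function. Once a unit saturates, it carries a single bit. The full proof is in Appendix A.2. ∎

For example, take $a_0=w_0=1$ in (c), with the 8-bit forward format of Lee et al., for which $M=30$. The unrounded model is perfect, and its activations are 30 standard deviations from overflow. Even so, promotion is eventually triggered for every $\Theta<1$. Without promotion, the relative squared error tends to about 36%.

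## 4 Algorithm

Promotion acts after a tensor has grown, and it gives back the memory saved on that tensor. The analysis above suggests holding the balances in place. We do this directly (§4.1) and through weight decay (§4.2).

### 4.1 Anchoring the Balances

We add the exact gradient of $\frac14\sum_\nu(q_\nu-q_\nu^\circ)^2$ to each update, where $q_\nu^\circ$ is the initial balance. This is a variant of the balancing regularizer used in matrix factorization (Tu et al., 2016). It vanishes along exact gradient flow, and it requires one stored number per hidden unit.

> **Algorithm 1: Training with anchored balances**
>
> Record $q_\nu^\circ=q_\nu(\theta_0)$ for each hidden unit. Then repeat:
> 1. Compute $g$ by (1).
> 2. Set $d_\nu=q_\nu(\theta)-q_\nu^\circ$ on hidden units, and $d_\nu=0$ on the others.
> 3. Add $(d_\nu-d_\mu)W_{\nu\mu}$ to the gradient of each weight $W_{\nu\mu}$, and $d_\nu b_\nu$ to that of each bias $b_\nu$.
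> 4. Set $\theta\leftarrow\theta-\eta g$.

**Theorem 4.1.** *Let $\theta_0=\theta^*$ be regular, and let $N\ge1$ be an integer. There is $C_N$ such that, for all small enough $u$ and $\eta$, every precision assignment, and either rounding mode on each tensor, Algorithm 1 satisfies*
$$\Pr\big(|\theta_i-\theta^*|>\sqrt u\text{ for some }i\le t\big)\le C_N\,\eta t\,u^N.$$

Thus the time scale $u^{-2}$ of Theorem 3.2 is replaced by an arbitrarily large power of $1/u$, even when every tensor is low.

### 4.2 Weight Decay

Theorem 3.2 shows that weight decay much smaller than $u^2$ does not stop the growth. Weight decay pulls the balances toward zero, so the natural converse concerns a balanced $\theta^*$.

**Theorem 4.2.** *Let $\theta_0=\theta^*$ be regular, with $q_\nu(\theta^*)=0$ for all $\nu$. For all $T,\zeta>0$, there is $\varepsilon>0$ with the following property. If $\pi$ is admissible, $\max(u,u'/u,\eta)\le\varepsilon$, and $u^2/\varepsilon\le\omega\le\varepsilon u$, then with probability at least $1-\zeta$ the first $T/(\eta u^2)$ iterates stay within $u^{1/4}$ of $\mathcal O$, and no scale exceeds $1+\zeta$.*

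The critical weight decay is therefore of order $u^2$. Both theorems are proved in Appendix B.

## 5 Limitations and Future Work

Theorem 3.2 is asymptotic. Its $\varepsilon$ depends on $K$, and it does not model underflow or saturation. Theorem 3.3 has neither restriction, but it covers only two linear layers in continuous time. Our growth results do not cover low-precision weights rounded to nearest, label noise, momentum, or normalization layers, and we have run no experiments. Since (2) has no free constant, comparing its two sides late in a real training run would be a direct way to test how much of the observed growth it explains.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
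- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
- Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693, 2025.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.
- D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- W. Lee, R. Sharma, A. Aiken. Training with mixed-precision floating-point assignments. TMLR, 2023.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
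- W. Mack, A. Mustafa, R. Łaganowski, S. Hijazy. Efficient evaluation of quantization-effects in neural codecs. arXiv:2502.04770, 2025.
- P. Micikevicius et al. Mixed precision training. ICLR, 2018.
- X. Sun et al. Hybrid 8-bit floating point (HFP8) training and inference for deep neural networks. NeurIPS, 2019.
- TetraBack: Identifying and correcting optimization bias in microscaled 4-bit training. arXiv:2612.45839, 2027.
- S. Tu et al. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.
- A. van den Oord, O. Vinyals, K. Kavukcuoglu. Neural discrete representation learning. NeurIPS, 2017.
- What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2027.
- P. Yin et al. Understanding straight-through estimator in training activation quantized neural nets. ICLR, 2019.
- L. Ziyin et al. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

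## A Problem: Deferred Proofs

### A.1 Proof of Theorem 3.2

**Notation.** Since no weight of $\theta^*$ is zero, $\lambda$ can be recovered smoothly from $\lambda\cdot\theta^*$. A bound on $|\lambda\cdot\theta^*|$ bounds each $\lambda_\nu$ above (follow a path from the input) and away from zero (follow a path to the output). So $\mathcal O$ is a closed smooth submanifold.

Fix a radius $R>|\theta^*|$, to be chosen later. Let $\rho=\operatorname{dist}(\theta,\mathcal O)$, and define the *tube* by $|\theta|\le R$ and $\rho\le u^{1/4}$. For small $u$, each $\theta$ in the tube has a unique nearest point $\bar\theta=\lambda\cdot\theta^*$. Put
$$\xi=\theta-\bar\theta,\qquad s=\rho+u.$$
On a fixed neighborhood of the tube, $\lambda$ and $\rho^2$ are smooth and $\nabla\rho^2=2\xi$.

Constants $c,C>0$ depend only on $\theta^*$ and $X$, and **not on $R$**. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $R$ and on the time horizon. They are uniform over the tube as $\max(u,u'/u,\eta,\omega/u)\to0$. In one-step estimates, $\Delta$ denotes the increment and $\mathbb E$ is conditional on the current $\theta$. A random quantity is *negligible* if it is surely $O(s)$ and its $L^2$ norm is $o(s)$. We write $\simeq$ for equality up to a negligible term.

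Let $\alpha$ range over the scalar entries of the forward tensors. Let $e_\alpha$ be the result of the rounding at $\alpha$ minus its argument. Let $J_\alpha(x)$ be the derivative of the output with respect to entry $\alpha$ in the exact network $\bar\theta$. Put
$$J=\partial_\theta f_{\bar\theta}(x),\quad p=J\xi,\quad P=\mathbb E|p|^2,\quad a_\alpha=J_\alpha e_\alpha,\quad a=\sum_\alpha a_\alpha.$$
For a hidden unit $\nu$, let $\sigma^\nu_\alpha$ be $1$ on its incoming weights and bias, $-1$ on its outgoing weights, and $0$ elsewhere.

Rescaling is a linear map that preserves $f$ and $\mathcal O$, so (R2) holds at $\bar\theta$. The vector $\xi$ is normal to $\mathcal O$, and $\lambda$ ranges over a compact set. Hence, for some $\gamma=\gamma(R)>0$,
$$P\ge\gamma\rho^2,\qquad\text{so that}\qquad s^2=O(P+u^2).\tag{4}$$

We use four lemmas. The first computes one step, the second shows that the drift is positive, the third controls whole trajectories, and the fourth relates balances to scales.

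**Lemma A.1.** *In the tube, $\Delta\rho^2$ and $\Delta q_\nu+2\eta\omega q_\nu$ are surely $O(\eta s^2)$, and*
$$\mathbb E\Delta\rho^2=-2\eta\,\mathbb E\langle r,p\rangle+o(\eta s^2),\tag{5}$$
$$\mathbb E\Delta q_\nu+2\eta\omega q_\nu=2\eta\,\mathbb E\Big\langle r,\ a_\nu+\sum_\alpha\sigma_\alpha^\nu a_\alpha\Big\rangle+o(\eta s^2).\tag{6}$$
*Moreover, $\mathbb E|r|^2\le C(P+u^2)$, and*
$$\mathbb E\Delta\rho^2\le\eta(-P/2+Cu^2),\qquad |\mathbb E\Delta q_\nu+2\eta\omega q_\nu|\le C\eta(P+u^2).\tag{7}$$

*Proof.* ReLU is Lipschitz, so every computed forward entry is within $O(s)$ of its exact value at $\bar\theta$. Since $y=f_{\bar\theta}(x)$, the residual and all backward entries are $O(s)$.

Call $x$ *good* if every hidden unit of $\bar\theta$ has magnitude at least $u^{1/8}$. By (R1), this has probability $1-o(1)$. For good $x$, the computed units have the same signs as the exact ones, because $s=O(u^{1/4})$. With the signs fixed, the network is a polynomial in $\xi$ and the errors $e_\alpha$. Taylor expansion therefore gives the following relations, with remainder $O(s^2)$ for good $x$ and $O(s)$ otherwise:
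$$r\simeq p+a,\qquad g\simeq J^\top r,\qquad \delta_\nu\simeq J_\nu^\top r.\tag{8}$$

The product of $J_\alpha$ and the exact value of entry $\alpha$ is invariant under rescaling, so it is bounded by $C$. Thus $|a_\alpha|\le Cu+O(us)$, with $u'$ in place of $u$ for a high entry. We obtain
$$|a_\alpha|\le Cu,\qquad\text{and }a_\alpha=o(u)\text{ if }\alpha\text{ is high}.\tag{9}$$

We have $\Delta\rho^2=-2\eta\langle g+\omega\theta,\xi\rangle+O(\eta^2s^2)$, and $\omega\theta$ is negligible. This gives (5) and the sure bound on $\Delta\rho^2$.

For (6), let $\tilde g$ be the gradient before its last rounding, and let $z_\nu$ be the entry of $\hat W_{i+1}^\top\delta_{i+1}$ at unit $\nu$. By (1),
$$\sum_{\sigma_\alpha^\nu=1}\hat\theta_\alpha\tilde g_\alpha=\delta_\nu(\hat v_\nu-e_\nu),\qquad \sum_{\sigma_\alpha^\nu=-1}\hat\theta_\alpha\tilde g_\alpha=\hat h_\nu z_\nu,\qquad \delta_\nu\hat v_\nu=\hat h_\nu\,\mathrm{rnd}(z_\nu).$$
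Substituting $\theta_\alpha=\hat\theta_\alpha-e_\alpha$ gives the exact identity
$$\sum_\alpha\sigma_\alpha^\nu\theta_\alpha g_\alpha=-\delta_\nu e_\nu-\sum_\alpha\sigma_\alpha^\nu\tilde g_\alpha e_\alpha+\Big[\hat h_\nu(\mathrm{rnd}(z_\nu)-z_\nu)+\sum_\alpha\sigma_\alpha^\nu\theta_\alpha(g_\alpha-\tilde g_\alpha)\Big].$$
Every term on the right is $O(us)$. Each bracketed term is a backward rounding error times a factor determined before that rounding. It has mean zero if the tensor is low, and it is $O(u's)=o(s^2)$ if the tensor is high. Since
$$\Delta q_\nu=-2\eta\sum_\alpha\sigma_\alpha^\nu\theta_\alpha g_\alpha-2\eta\omega q_\nu+O(\eta^2s^2),$$
the sure bound follows. Equation (6) follows from (8) and $\tilde g\simeq g$.

The remaining bounds follow from (4), (8), (9), and the inequality $-2\langle p+a,p\rangle\le-|p|^2+|a|^2$. ∎

**Lemma A.2.** *Suppose also that $\omega=o(u^2)$. There are $c_0,\kappa>0$, independent of $R$, such that $\mathbb E\Delta(Q-\kappa\rho^2)\ge c_0\eta u^2$ in the tube. For type N,*
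$$\mathbb E\Delta(Q-\rho^2)=2\eta\,\mathbb E|r|^2+o(\eta s^2).\tag{10}$$

*Proof.* Summing (6) over the hidden units gives
$$\mathbb E\Delta Q=2\eta\,\mathbb E\langle r,a'\rangle+o(\eta s^2).$$
Here $a'$ is the sum of $a_\alpha$ over the hidden units, their biases, and $W_1$, minus the sum over $W_n$.

By (R1), there is a closed subcube $B\subset X$ on which no hidden unit of $\theta^*$ vanishes and $f_{\theta^*}$ is affine and nonconstant. Say that it depends on $x_1$. All points of $B$ are good for small $u$. A *segment* means a chord of $B$ parallel to the $x_1$-axis. A union bound gives:

$(*)$ If an affine function has slope of magnitude at least $c$ on a segment, then on at least half of the segment it is at distance at least $c'u$ from any given set of $C/u$ numbers.

**Type N.** By (9), $a'\simeq a\simeq r-p$. Subtracting (5) gives (10). We claim that $\mathbb E|r|^2\ge cu^2$.

Let $v_j$ be a low tensor and let $\nu$ be one of its units. Rescaling does not change relative errors, and $\lambda^{-1}\cdot\theta=\theta^*+o(1)$. So, by induction over the layers, $\hat v_\nu/\lambda_\nu$ is within $Cu$ of the exact value of unit $\nu$ in the network $\lambda^{-1}\cdot\theta$. On $B$, that value is $C$-Lipschitz and has magnitude at least $c$.

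Cut a segment into $1/u$ equal pieces. On each piece, $\hat v_\nu$ lies in an interval of length $Cu\lambda_\nu$ at distance at least $c\lambda_\nu$ from zero. Such an interval contains at most $C$ points of $F_u$. Hence the vector $\hat v_j$ takes at most $C$ values on each piece, and at most $C/u$ on the segment. The same holds for $\hat v_n$, which is a deterministic function of $\hat v_j$. Applying $(*)$ to a coordinate of $f_{\theta^*}$ that depends on $x_1$ proves the claim.

**Type S.** Given $x$, the errors of the low entries, listed in order of evaluation, are martingale differences. The vectors $p$ and $J_\alpha$ depend only on $x$. Since $W_n$ is high, (8) and (9) give
$$\mathbb E\langle r,a'\rangle=\sum_{\alpha\text{ low, occurring in }a'}\mathbb E|a_\alpha|^2+o(s^2).$$
Let $v_j$ be the first low hidden tensor. By the chain rule, it has a unit $\nu$ for which, in the network $\theta^*$ on $B$, both $\partial v_\nu/\partial x_1$ and $\partial f/\partial v_\nu$ are nonzero. In particular, $|J_\nu|\ge c/\lambda_\nu$ on $B$.

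Condition on $\hat\theta$, which is independent of $x$. The input and the earlier hidden tensors are high. So on $B$, the number rounded at $\nu$ is $\lambda_\nu(\phi(x)+o(u))$, where $\phi$ is affine, $|\partial\phi/\partial x_1|\ge c$, and $c\le|\phi|\le C$. At most $C/u$ points of $F_u/\lambda_\nu$ lie within a factor of two of this range. By $(*)$, $|e_\nu|\ge cu\lambda_\nu$ on half of $B$. Hence $\mathbb E|a_\nu|^2\ge cu^2$.

**Both types.** With $\kappa_1=1$ for type N and $\kappa_1=0$ for type S, we have shown that for some $c_0>0$,
$$\mathbb E\Delta(Q-\kappa_1\rho^2)\ge\eta\big(3c_0u^2-o(P+u^2)\big).$$
To finish, add $c_0/C$ times the inequality $-\mathbb E\Delta\rho^2\ge\eta(P/2-Cu^2)$ from (7). ∎

Fix $T>0$ and put $\tau_t=\eta u^2t$. Let $\bar t$ be the first step at which $\theta_t$ is outside the tube or $\tau_t\ge T$.

**Lemma A.3.** *With probability $1-o(1)$, the following hold for all $t'\le t\le\bar t$.*

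*(i) We have $\rho_t\le u^{1/4}$.*

*(ii) The change up to step $t$ in each of $\rho^2$, $q_\nu$, and $\eta\sum_i\ell_i$ differs by $o(1)$ from the sum of its conditional expected increments.*

*(iii) We have $\eta\sum_{t'\le i<t}(P_i+u^2)\le C(\tau_t-\tau_{t'})+o(1)$.*

*Proof.* By (4) and Lemma A.1,
$$\mathbb E\Delta\rho^4\le\eta(-\gamma\rho^4+Cu^2\rho^2)+O(\eta^2s^4)\le O(\eta u^4).$$
Since $\rho_0^4\le u^2$, the expectation of $\rho_{\bar t}^4$ is $O(u^2)$. By Markov's inequality, (i) fails with probability $O(u)$.

Summing (7) and using (4) shows that $\eta\sum_{i<\bar t}s_i^2$ has expectation $O(1)$. The martingales in (ii) have increments $O(\eta s_i^2)$, so their variances at $\bar t$ are $O(\eta)$. Doob's inequality gives (ii).

Finally, sum the first bound of (7) from $t'$ to $t$. By (i) and (ii), the left side is $o(1)$, which gives (iii). ∎

By (iii) and (4), error terms $o(\eta s_i^2)$ sum to $o(1)$ up to step $\bar t$.

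**Lemma A.4.** *Let $d_\nu=q_\nu(\lambda\cdot\theta^*)-q_\nu(\theta^*)$, and suppose that $L=\max_\nu\lambda_\nu>1$. Then some unit with $\lambda_\nu=L$ has $d_\nu>0$, and $\sum_\nu|d_\nu|\ge c(L^{2/(n-1)}-1)$.*

*Proof.* For $z>1$, let $S=\{\nu:\lambda_\nu\ge z\}$. Weights inside $S$ cancel, so
$$\sum_{\nu\in S}d_\nu=\sum_{\nu\in S,\,\mu\notin S}W_{\nu\mu}^{*2}\Big(\frac{\lambda_\nu^2}{\lambda_\mu^2}-1\Big)+\sum_{\nu\in S}b_\nu^{*2}(\lambda_\nu^2-1)+\sum_{\nu\in S,\,\mu\notin S}W_{\mu\nu}^{*2}\Big(1-\frac{\lambda_\mu^2}{\lambda_\nu^2}\Big).$$
Every term is nonnegative, and each edge entering $S$ contributes a positive term. Taking $z=L$ proves the first claim.

For the second, follow $\max(\lambda,1)$ along a path from the input to a unit of scale $L$. The path has at most $n-1$ edges, so some edge $\mu\to\nu$ has $\lambda_\nu>1$ and $\lambda_\nu/\lambda_\mu\ge L^{1/(n-1)}$. Take $z=\lambda_\nu$. ∎

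**Proof of (a).** Work on the event of Lemma A.3. Let $t$ be the smaller of $\bar t$ and the first step at which some scale is at least $K$. Each step has size $o(1)$, so all scales at step $t$ are at most $K+o(1)$. Hence
$$|W_1|^2+\sum_{i\le n}|b_i|^2\le CK^2,\qquad Q(\theta_t)-Q(\theta_0)\le C_1K^2.$$
Lemmas A.2 and A.3 give $Q(\theta_t)-Q(\theta_0)\ge c_0\tau_t-o(1)$. Choosing $T=C_1K^2/c_0+1$ therefore ensures that $\tau_t<T$.

By (7) and Lemma A.3,
$$|q_\nu(\theta_t)-q_\nu(\theta_0)|\le C\tau_t+o(1).\tag{11}$$
The identity
$$|W_{i+1}|^2=|W_i|^2+|b_i|^2-\sum_{\nu\text{ in layer }i}q_\nu\tag{12}$$
then gives $|\theta_t|\le C_2K$. Since $C_2$ does not depend on $R$, we may choose $R=2C_2K+|\theta^*|$. Also $\rho_t\le u^{1/4}$. So none of the conditions defining $\bar t$ holds at step $t$, and the scale $K$ has been reached with $\tau_t\le CK^2$.

Lemma A.4 and (11) give $\tau_t\ge cK^{2/(n-1)}$, using $K\ge2$. Finally, Lemmas A.1 and A.3 give $\eta\sum_{i<t}\ell_i\le C\tau_t+o(1)$, so the average loss is at most $Cu^2$.

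**Proof of (b).** Summing (10) and applying Lemma A.3 gives (2), since $2|r|^2=4\ell$.

If $\nu$ belongs to a high tensor, then every $a_\alpha$ in (6) is $o(u)$, so $q_\nu(\theta_t)=q_\nu(\theta^*)+o(1)$. The scale vectors at step $t$ lie in a compact set. Any of their limit points as $\varepsilon\to0$ has maximum $K$, and has $d_\nu=0$ on all high units. By Lemma A.4, a low unit attains that maximum. Hence some low unit has scale at least $K-\zeta$ once $\varepsilon$ is small. ∎

### A.2 Proof of Theorem 3.3

Without rounding, $D=WW^\top-A^\top A$ is constant and the loss decreases. So $|AW|^2=|WW^\top|^2-\langle D,WW^\top\rangle$ is bounded, which bounds $W$ and then $A$.

With rounding, we have $\mathrm{rnd}(z)=\sum_l\gamma_l\operatorname{sign}(z)\mathbf 1[|z|>z_l]$ almost everywhere, for finitely many $\gamma_l,z_l>0$. Let $Z$ be standard normal with density $\varphi$, and put
$$m(w)=\mathbb E[Z\,\mathrm{rnd}(wZ)]=2\sum_l\gamma_l\varphi(z_l/w),\qquad \chi(w)=\mathbb E[\mathrm{rnd}(wZ)^2].$$
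Then $\Psi(W)=\sum_j\int_0^{|w_j|}m$. The function $\Psi$ is smooth, because $m$ is smooth and flat at $0$. It is convex, because $\mathrm{rnd}$ is monotone.

Let $V=\nabla\Psi=\mathbb E[\hat hx^\top]$ and $H=\mathbb E[\hat h\hat h^\top]\succeq0$. Both are bounded and continuous, and $V\ne0$ whenever $W\ne0$. Equation (3) reads
$$\dot W=A^\top(\Gamma-AV),\qquad \dot A=\Gamma V^\top-AH.$$
In particular, $|A|$ grows at most linearly, and solutions exist for all time. Constants below may depend on $F$ and on the solution.

**Proof of (a).** Let $\Lambda=\Psi(W)-\frac12|A|^2$. Since $AV=\mathbb E[\hat fx^\top]$,
$$\dot\Lambda=\langle AV,\Gamma-AV\rangle-\langle AV,\Gamma\rangle+\mathbb E|\hat f|^2=\mathbb E|\hat f|^2-|AV|^2=\mathbb E|\hat f-AVx|^2.$$
Each coordinate of $\hat f$ takes at most $N=|F|^k$ values. With probability at least $1/2$, a Gaussian variable is at least $1/(2N)$ standard deviations away from any $N$ given points. So $\dot\Lambda\ge|AV|^2/(8N^2)$, and therefore
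$$\dot\Lambda\ge\frac{\mathbb E|\hat f|^2}{1+8N^2}.$$

Suppose that $W(t_i)$ is bounded along some sequence $t_i\to\infty$. Then $\Lambda$ is bounded, so $\int_0^\infty\mathbb E|\hat f|^2\,dt<\infty$. The inequality $\Lambda\ge\Lambda(0)>0$ bounds $A(t_i)$ and keeps $W$ away from zero. Thus $A$ and $W$ are uniformly bounded on the intervals $I_i=[t_i,t_i+1]$. Since $\Gamma$ is injective, $|\Gamma V^\top|^2\ge c$ on these intervals.

Let $G=\langle AV,\Gamma\rangle$. On $I_i$,
$$\dot G=|\Gamma V^\top|^2-\langle AH,\Gamma V^\top\rangle+\big\langle\nabla^2\Psi\,[A^\top\Gamma-A^\top AV],\,A^\top\Gamma\big\rangle\ge c-C(\mathbb E|\hat f|^2)^{1/2}.$$
Here we used the convexity of $\Psi$, together with $AH=\mathbb E[\hat f\hat h^\top]$ and $AV=\mathbb E[\hat fx^\top]$. So $G$ increases by at least $c-o(1)$ across $I_i$.

On the other hand, $G$ is uniformly Lipschitz on these intervals, and $\int_{I_i}|G|\to0$. Hence $\sup_{I_i}|G|\to0$, a contradiction. We conclude that $|W|\to\infty$. The longest row of $W$ then overflows with probability tending to $1$.

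**Proof of (b).** At a given time, choose a unit vector $e$ orthogonal to the $d-1$ rows other than the longest one. Put $Z=e\cdot x$, and condition on $x-Ze$. This fixes all coordinates of $\hat h$ but one.

When the remaining coordinate overflows, it equals $\pm M$. The component of $r$ along $\Gamma e$ is then $|\Gamma e|(z_\pm-Z)$, for two numbers $z_\pm$ that do not depend on $Z$. The probability that $Z$ is within $1/2$ of one of them is at most $2\varphi(0)<0.798$. Therefore
$$\mathbb E|r|^2\ge\tfrac14\sigma^2(0.202-o(1)),$$
which proves (b).

**Proof of (c).** The vector field is smooth wherever $W$ is invertible. It is tangent to the family $W=wU$, $A=aU^\top$, on which $V=m(w)U$ and $H=\chi(w)I$. So, while $w>0$, the solution stays in this family and satisfies
$$\dot w=a(1-am),\qquad \dot a=m-a\chi,\qquad \frac{\mathbb E|r|^2}{\mathbb E|y|^2}=1-2am+a^2\chi.$$
We have $a>0$ throughout, and $m^2<\chi$ by the strict Cauchy–Schwarz inequality.

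While $am>1$, both $w$ and $a$ decrease, and $m(w)>1/a_0$. So $w$ stays in a compact subset of $(0,\infty)$, on which $\dot a<m-\chi/m\le-c$. This phase therefore ends in finite time. It cannot recur, because $am$ has negative derivative whenever $am=1$.

Afterwards $w$ is nondecreasing, so $m$ and $\chi$ have positive limits and $a\to m/\chi$. If $w$ had a finite limit, then $\dot w$ would tend to $(m/\chi)(1-m^2/\chi)>0$, which is impossible. So $w\to\infty$, and the overflow ratio tends to $1$. Finally, $m\to M\sqrt{2/\pi}$ and $\chi\to M^2$, which gives the limiting error $1-2/\pi$. ∎

## B Algorithm: Deferred Proofs

### B.1 Proof of Theorem 4.1

Now let $\bar\theta=\theta^*$, $\xi=\theta-\theta^*$, $\rho=|\xi|\le\sqrt u$, and $s=\rho+u$. The derivation of (8) and of $|a_\alpha|\le Cu$ used neither admissibility nor the normality of $\xi$. Hence, as $u\to0$,
$$\mathbb E\langle g,\xi\rangle\ge\tfrac12\mathbb E|J\xi|^2-Cu^2-o(s^2).$$
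The anchoring term has size $O(\rho)$, and its inner product with $\xi$ is
$$\tfrac12\sum_\nu\langle\nabla q_\nu(\theta^*),\xi\rangle^2+O(\rho^3).$$
The vector $\frac12\nabla q_\nu$ generates the rescaling of unit $\nu$, so these vectors span the tangent space of $\mathcal O$. By (R2), the sum of the two quadratic forms above is positive definite. For small $u$ and $\eta$, we obtain
$$\mathbb E\Delta\rho^2\le\eta(-c\rho^2+Cu^2),\qquad |\Delta\rho^2|\le C\eta s^2.$$
By the binomial expansion, when $\eta$ is small in terms of $N$,
$$\mathbb E\Delta\rho^{2N}\le N\eta\rho^{2N-2}(-c\rho^2+Cu^2)+C_N'\eta^2s^{2N}\le C_N\eta u^{2N}.$$
Stop at the first step with $\rho>\sqrt u$, or at step $t$. The stopped value of $\rho^{2N}$ has expectation at most $C_N\eta tu^{2N}$, and Markov's inequality gives the claim. ∎

### B.2 Proof of Theorem 4.2

Lemmas A.1 and A.3 require only $\omega=o(u)$. Apply them with $R=|\theta^*|+1$. For $i<\bar t$, write
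$$q_\nu(\theta_{i+1})=(1-2\eta\omega)\,q_\nu(\theta_i)+D_i+M_i.$$
Here $|D_i|\le C\eta(P_i+u^2)$ by (7), and the partial sums of the martingale differences $M_i$ are uniformly $o(1)$ by Lemma A.3(ii).

Unroll this recursion from $q_\nu(\theta_0)=0$. The resulting weights are monotone and lie in $[0,1]$, so summation by parts shows that the $M_i$ contribute $o(1)$. Fix $\beta>0$. By Lemma A.3(iii), the $D_i$ with $\tau_t-\tau_i\le\beta$ contribute at most $C\beta+o(1)$. The earlier $D_i$ have total size $O(1)$, and they are damped by a factor $O(e^{-2\beta\omega/u^2})=o(1)$. Since $\beta$ is arbitrary, $q_\nu(\theta_t)=o(1)$ uniformly for $t\le\bar t$.

By Lemma A.4, all scales are then at most $1+o(1)$. So $|W_1|$ and each $|b_i|$ exceed their values at $\theta^*$ by at most $o(1)$, and (12) gives $|\theta_t|\le|\theta^*|+o(1)<R$. Together with Lemma A.3(i), this shows that the iterates remain in the tube until $\tau_t\ge T$. ∎
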